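# ON RANDOM LINEARIZATION AND MULTILEVEL SAMPLING FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gibbs measures of discrete elliptic variational inequalities, given by a quadratic energy plus convex nodal terms on a box. The quadratic part is assumed to be spectrally equivalent to a weighted graph Laplacian. For polynomially bounded data and $m$ matrix entries, we draw a sample with inverse polynomial error in total variation using $m^{1+o(1)}$ real operations. No warm start is needed. The bound holds on arbitrary graphs if the nodal terms are $C^1$ and their second derivatives are piecewise regular without high interior peaks. This covers one or two obstacles and power-law absorption. For uniformly elliptic problems on quasi-uniform meshes in dimension $d\ge2$, it holds for all convex Lipschitz nodal terms whose scalar Gaussian integrals can be evaluated. The main tool is a *random* linearization, which shortens the description of the nonlinearity without changing the measure.

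## 1. Introduction

Let $\mathcal N$ be a set of $n$ nodes, for example the interior nodes of a finite element mesh in $\mathbb R^d$, and let $\mathcal K=\prod_{p\in\mathcal N}I_p$ be a product of compact intervals. Nodal discretization of an elliptic variational inequality leads to the minimization over $\mathcal K$ of

$$E(v)=\tfrac12A(v)+\sum_{p\in\mathcal N}\Phi_p(v(p)),\qquad A(v)=v^TAv. \tag{1.1}$$

The functions $\Phi_p$ are convex and include the load and the quadrature weights. Our subject is the Gibbs measure

$$\pi(dv)\ \propto\ e^{-E(v)}\,\mathbf 1_{\mathcal K}(v)\,dv. \tag{1.2}$$

If $E$ is replaced by $E/T$, then $\pi$ concentrates at the solutions of the variational inequality as $T\to0$. For $T>0$ it describes fluctuating membranes between walls, lattice fields, and posterior distributions with Gaussian Markov priors. For affine $\Phi_p$ it is a truncated normal distribution.

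We call $B$ a *Laplacian* if $B(v)=\sum_{e=\{p,q\}}w_e(v(p)-v(q))^2$ for a graph with positive weights on $\mathcal N\cup\{\circ\}$, where $v(\circ)=0$ at the *ground* $\circ$. We assume that a Laplacian $B$ is given with

$$K^{-1}B\le A\le B. \tag{1.3}$$

For linear finite elements and the form $\int\alpha|\nabla v|^2$ with elementwise constant $\alpha>0$, this holds with $K$ depending only on $d$ and on shape regularity (cf. [2]). Local refinement and jumps of $\alpha$ do not affect $K$.

Let $m$ be $n$ plus the number of nonzero entries of $A$ and $B$. We choose $M\ge16$, put $L=\log M$, and assume that

$$\begin{gathered}m,\ \text{the entries of }B,\ \text{the endpoints of }I_p,\ |I_p|^{-1}\text{ and the Lipschitz constants of }\Phi_p\\ \text{are at most }M\text{ in modulus, and }1\le K\le L^2.\end{gathered} \tag{1.4}$$

We treat two situations. In the first one the graph is arbitrary. Each $\Phi_p\in C^1(I_p)$ is $C^3$ outside a given set $Z_p$ of at most $K$ points, which contains the endpoints of $I_p$, and outside $Z_p$ we have

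$$|\Phi_p'''(z)|\le K\,\Phi_p''(z)/\operatorname{dist}(z,Z_p), \tag{1.5}$$

$$\Phi_p''(z)\le K\big(\Phi_p''(z_1)+\Phi_p''(z_2)\big)\qquad\forall\,z_1<z<z_2. \tag{1.6}$$

Examples are affine functions, $z^\gamma$ on $[0,R]$ with fixed $\gamma\ge1$, and $|z|^\gamma$ with fixed $\gamma\ge2$. The second derivative may vanish or blow up, but interior kinks are excluded.

In the second situation the $\Phi_p$ are arbitrary convex functions subject to (1.4), the matrix $B$ is invertible, and

$$\max_pB_{pp}\cdot\max_q(B^{-1})_{qq}\le K. \tag{1.7}$$

By the discrete Sobolev inequalities, the left-hand side is $\mathcal O(|\log h|)$ for uniformly elliptic problems on quasi-uniform meshes of width $h$ in any dimension $d\ge2$.

For minimization, Kornhuber [15] combined nonlinear smoothing with Newton linearization on neighborhoods where $\Phi_p''$ is under control. He observed the efficiency of linear multigrid without any regularization. Chen, Peng and Wang [5] proved nearly linear complexity of minimization with one obstacle on arbitrary graphs.

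For sampling, the corresponding theory is linear. Multigrid Monte Carlo goes back to Goodman and Sokal [12]. Its grid-independent convergence is proved in [14] for Gaussian measures, and the non-Gaussian case is named there as a topic for further work. Gaussian measures on general graphs are sampled in nearly linear time in [7]. Single-site relaxation is slow even for the free field [10]. The bounds for general or composite log-concave samplers [16, 17] involve additional powers of $n$.

We show that in both situations a sample with error at most $1/M$ in total variation costs

$$m\,\exp\big(C\,L^{3/4}\log L\big) \tag{1.8}$$

operations (Theorems 6.2 and 7.2). In the second situation a scalar Gaussian integral involving $\Phi_p$ counts as one operation. If $M$ is polynomial in $m$, then (1.8) is $m^{1+o(1)}$, and the exponent 1 is optimal. We know of no earlier bound of this order for obstacles on general graphs, or for general convex $\Phi_p$ in dimension $d\ge3$.

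The shape of the recursion is taken from [5]: replace the graph by a forest attached to a small core, eliminate the forest, and compress the resulting nodal functions. In minimization, crude compression is repaired by defect correction. In sampling it would change the measure. We therefore write $e^{-\Phi_p}$ as an exact mixture, almost all of whose members have short descriptions. A random member reveals so little about the current state that the relative entropy contracts by a factor independent of $n$. The construction needs a property like (1.6), and we show that this property survives elimination.

We count exact real operations, including rounding, square roots, $\exp$, $\log$, the error function, and uniform and normal random numbers. We may assume that $M$ exceeds any fixed constant. A number is *moderate* if it lies in $[M^{-C},M^C]$, and an error or a probability is *negligible* if it is $\mathcal O(M^{-6})$. Generic constants $C$ depend only on the exponents in the respective hypotheses. A negligible change of $E$ in the maximum norm causes a negligible change of $\pi$ in total variation.

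## 2. Iterations with Monotonically Decreasing Entropy

An *observation* is a family of probability laws $q_v$, $v\in\mathcal K$, with positive densities $q(y|v)$ relative to a common measure. It induces the iteration

$$\begin{aligned}&\text{draw }Y\text{ from }q_{v^\nu},\\&\text{draw }v^{\nu+1}\text{ from the Gibbs measure of }E-\log q(Y|\cdot)\text{ on }\mathcal K.\end{aligned}\tag{2.1}$$

Let $\mu^\nu$ be the law of $v^\nu$, and let $\mathcal H(\cdot|\cdot)$ denote relative entropy. The next result is in the spirit of the analysis of Gibbs samplers in [1] and of the proximal sampler in [6].

**Theorem 2.1.** *Let $t\in(0,1)$. Assume that for all $v,w\in\mathcal K$ and $v_t=(1-t)v+tw$*

$$\mathcal H(q_v|q_{v_t})\le(1-t)E(v)+tE(w)-E(v_t). \tag{2.2}$$

*Then $\mathcal H(\mu^{\nu+1}|\pi)\le(1-t)\mathcal H(\mu^\nu|\pi)$. If $v^0$ is uniform on $\mathcal K$ and $\operatorname{osc}_{\mathcal K}E\le M^C$, then the error in total variation is negligible after $\mathcal O(L/t)$ steps.*

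*Proof.* We may assume that $\mathcal H(\mu^\nu|\pi)<\infty$. Let $(V,W)$ be the optimal quadratic coupling of $\mu^\nu$ and $\pi$, and let $\mu_t$ be the law of $V_t=(1-t)V+tW$. The functional $\int\rho\log\rho$ is convex along this interpolation [19]. Hence

$$\mathcal H(\mu_t|\pi)\le(1-t)\mathcal H(\mu^\nu|\pi)-\mathbb E\big[(1-t)E(V)+tE(W)-E(V_t)\big].$$

Draw $Y$ from $q_V$. By the chain rule and convexity, the entropy of the law of $(V_t,Y)$ relative to $\pi(dv)q_v(dy)$ is at most

$$\mathcal H(\mu_t|\pi)+\mathbb E\,\mathcal H(q_V|q_{V_t})\le(1-t)\mathcal H(\mu^\nu|\pi).$$

Discarding the first component and applying the second line of (2.1) maps these two joint laws to $\mu^{\nu+1}$ and $\pi$. This cannot increase relative entropy. The last assertion follows from $\mathcal H(\mu^0|\pi)\le\operatorname{osc}E$ and Pinsker's inequality. □

As a first application we change the matrix, using Gaussian auxiliary variables as in [11].

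**Proposition 2.2.** *Let $\mathcal K\subset[-1,1]^n$ and $\operatorname{osc}E\le M^C$. Let $Q$ be a Laplacian with moderate eigenvalues and $2A\le Q\le\kappa A$. Up to negligible errors in each step, sampling from $\pi$ reduces to $\mathcal O(\kappa L)$ sampling problems with matrix $Q$ and nodal functions $\Phi_p(z)-y_pz$, where $|y_p|\le M^C$. Each step needs $L^C$ further operations per entry of $A$ and $Q$.*

*Proof.* Let $q_v$ be the normal law with mean $(Q-A)^{1/2}v$ and unit covariance. Then

$$\mathcal H(q_v|q_{v_t})=\tfrac12t^2(Q-A)(w-v)\le\tfrac12t(1-t)A(w-v)$$

for $t=1/\kappa$, which gives (2.2). The new energy has the stated form, where $y$ is normal with mean $(Q-A)v^\nu$ and covariance $Q-A$.

One normal number per edge yields a centered normal vector $\xi$ with covariance $Q$. We take $y=(Q-A)v^\nu+(I-AQ^{-1})^{1/2}\xi$. In the norm induced by $Q^{-1}$, the operator $AQ^{-1}$ is bounded by $\frac12$. Thus $\mathcal O(L)$ terms of the binomial series give any prescribed accuracy $M^{-C}$. Laplacian systems can be solved to such accuracy in the energy norm with $L^C$ operations per entry and negligible failure probability [21]. The error in $y$ changes the new energy by a negligible amount. □

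## 3. Random Linearization

In this and the next section, $I\subset[-1,1]$ is a compact interval. We call $\Psi\in C^1(I)$ *$s$-regular* if $I$ comes with a partition into at most $s$ cells such that, on each closed cell $\Gamma$, the function $\Psi$ is $C^3$ and

$$\Psi''>0,\qquad|\Psi'''|\le\Psi''/|\Gamma|. \tag{3.1}$$

It is *explicit* if, on each cell, $e^{-\Psi}$ is a given polynomial of degree at most $L^C$ times a given Gaussian function. It has the *valley property* with parameters $\Lambda\ge1$ and $r\in(0,2]$ if, outside a finite set of points,

$$\Psi''(z)\le\Lambda\big(\Psi''(z_1)+\Psi''(z_2)\big)\qquad\forall\,z_1<z<z_2\le z_1+r. \tag{3.2}$$

Sums inherit (3.2), but the number of their cells grows with the number of terms. The following observation removes this growth. It uses Poisson auxiliary variables, which were employed for subsampling in [22].

**Proposition 3.1.** *Let $\Psi=\Psi_1+\dots+\Psi_b$, where each $\Psi_i$ is $s$-regular, has moderate second derivative and satisfies (3.2). Assume that $\Psi_2,\dots,\Psi_b\in C^3(I)$, that $b,s\le M$, and that $\Lambda,r^{-1}\le L^C$. Then there is an observation $q_x$, $x\in I$, with*

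$$\mathcal H(q_x|q_{x'})\le\tfrac12\Psi(x)+\tfrac12\Psi(\tilde x)-\Psi(x'),\qquad x'=\tfrac12(x+\tilde x), \tag{3.3}$$

*for all $x,\tilde x\in I$. If $Y$ is drawn from any $q_x$, then the following holds outside a negligible event. The function $\Psi^Y=\Psi-\log q(Y|\cdot)$ is explicit and $sL^C$-regular, its derivative agrees with $\Psi'$ at the endpoints of $I$, and*

$$|(\Psi^Y)''-\Psi''|\le\Psi''/L. \tag{3.4}$$

*Up to an additive constant, $\Psi^Y$ is obtained from $b(sL)^C$ operations and evaluations of $\Psi_i',\Psi_i'',\Psi_i'''$.*

*Proof. Step 1: a partition independent of $x$.* On each cell $\Gamma$ of $\Psi_i$, let $g_i$ be the value of $\Psi_i''$ at the midpoint, and let $\omega_i=2g_i/|\Gamma|$. By (3.1), the step functions $g=\sum g_i$ and $\omega=\sum\omega_i$ satisfy

$$\tfrac12g\le\Psi''\le2g,\qquad|\Psi'''|\le\omega.$$

Let $z_1<z_2\le z_1+r$ be non-exceptional points with $g(z_1),g(z_2)\le S$. Between them, (3.2) gives $g_i\le4\Lambda(g_i(z_1)+g_i(z_2))$. Therefore

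$$\int_{z_1}^{z_2}\omega\le\sum_i8\Lambda s\,\big(g_i(z_1)+g_i(z_2)\big)\le16\Lambda sS.$$

Within an interval of length $r$, the set $\{S/2<g\le S\}$ thus contributes at most $32\Lambda s$ to $\int\omega/g$. Only $\mathcal O(L)$ dyadic values of $S$ occur, so that $\int_I\omega/g\le sL^C$. Note that $b$ does not appear.

Let $\theta=L^{-2}$. We divide $I$ into at most $sL^C$ *pieces* $J$, each contained in a cell of $\Psi_1$, with $\int_J\omega/g\le\theta$. If $\gamma_J$ is the value of $\Psi''$ at the midpoint of $J$, then

$$|\Psi''-\gamma_J|\le3\theta\gamma_J\ \text{ on }J,\qquad\Omega_J:=\int_J\omega\le3\theta\gamma_J. \tag{3.5}$$

The observation consists of independent parts, one for each piece. We fix $J$ and put $\lambda=L/(\theta\gamma_J)$. Let $\delta_J$ be the length of the part of $J$ between $x$ and $x'$.

*Step 2: noisy bisection.* Let $\chi\in C^1(\mathbb R)$ be equal to $0$, $2\zeta^2$, $1-2(1-\zeta)^2$ and $1$ on the four intervals separated by $\zeta=0,\frac12,1$. We start with $J_0=J$. As long as $J_i=[\alpha,\beta]$ satisfies $|J_i|^2>\lambda$, we draw $N=\lceil C_0L\rceil$ independent bits, each equal to one with probability

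$$P_i(x)=\tfrac14+\tfrac12\chi\Big(\frac{x-\alpha}{\beta-\alpha}\Big).$$

If most bits are one, then $J_{i+1}$ consists of the right two thirds of $J_i$. Otherwise it consists of the left two thirds. After $\mathcal O(L)$ steps we reach an interval $J^*$ with $|J^*|^2\le\lambda$.

Outside the middle third of $J_i$ we have $|P_i-\frac12|\ge\frac5{36}$. For large $C_0$, Hoeffding's inequality shows that $J^*$ contains the point of $J$ nearest to $x$, except with probability $M^{-8}$. For every outcome, the queried intervals satisfy

$$\sum_iN|J_i|^{-2}\le CL/\lambda=C\theta\gamma_J. \tag{3.6}$$

As $P_i\in[\frac14,\frac34]$ and $|P_i(x)-P_i(x')|\le\delta_J/|J_i|$, the bits contribute at most $C\theta\gamma_J\delta_J^2$ to $\mathcal H(q_x|q_{x'})$, by the chain rule.

*Step 3: linearization with a random remainder.* The endpoints of $J^*$ cut $J$ into at most three intervals. Let $\hat\Psi'$ be the linear interpolant of $\Psi'$ on each of them. For a point $a$ in such an interval $[\alpha,\beta]$, we set

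$$G(z,a)=\frac{(\min\{z,a\}-\alpha)(\beta-\max\{z,a\})}{\beta-\alpha},\qquad z\in[\alpha,\beta],$$

and $G(z,a)=0$ for all other $z$. Then

$$\Psi'(z)-\hat\Psi'(z)=-\int_JG(z,a)\Psi'''(a)\,da,\qquad z\in J. \tag{3.7}$$

For $z\in J$, let $\varrho(z)$ be the distance to the nearest endpoint of $J$ or $J^*$, and let $\varrho=0$ outside $J$. We have $0\le G\le\varrho$ and $|\partial_zG|\le1$. With the midpoint $z^*$ of $J^*$, we define

$$h_J(z)=2\Big|\int_{z^*}^z\varrho\,\mathbf 1_{J\setminus J^*}\Big|,\qquad f_a(z)=\lambda+h_J(z)+\frac{\Psi'''(a)}{\omega(a)}\int_{z^*}^zG(\zeta,a)\,d\zeta.$$

These functions are $C^1$, piecewise quadratic, and constant on either side of $J$. On $J$ we have $h_J\ge\frac12\operatorname{dist}(\cdot,J^*)^2$. It follows that

$$\tfrac12(\lambda+h_J)\le f_a\le\tfrac32(\lambda+h_J),\qquad|f_a'|\le C\sqrt{f_a},\qquad|f_a''|\le3. \tag{3.8}$$

We complete the observation by a Poisson process on $J$ with intensity $f_a(x)\,\omega(a)\,da$. Given the bits, its contribution to $\mathcal H(q_x|q_{x'})$ is

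$$\int_J\big(f\log(f/\tilde f)-f+\tilde f\big)\,\omega\,da,\qquad f=f_a(x),\quad\tilde f=f_a(x').$$

The bracket is at most $C(1+\log^+(f/\tilde f))(f^{1/2}-\tilde f^{1/2})^2$, which is bounded by $CL\delta_J^2$ in view of (3.8). Using (3.5) and summing over all pieces, we get

$$\mathcal H(q_x|q_{x'})\le CL\theta\sum_J\gamma_J\delta_J^2.$$

The right-hand side of (3.3) is at least

$$\tfrac12\Big|\int_x^{x'}|z-x|\,\Psi''(z)\,dz\Big|\ge\tfrac15\sum_J\gamma_J\delta_J^2.$$

Since $L\theta=1/L$, this proves (3.3).

*Step 4: the new function.* The likelihood of a Poisson sample at $z$ is $\exp(-\int_Jf_a(z)\omega\,da)\prod_af_a(z)$, up to a factor independent of $z$. By (3.7), the integral cancels the interpolation error exactly. Hence

$$\Psi^Y=\hat\Psi+\sum_J\Big(\Omega_Jh_J-\sum_{\text{points }a}\log f_a-\sum_{\text{bits}}\log P\Big)+\text{const}, \tag{3.9}$$

where $P$ stands for $P_i$ or $1-P_i$, according to the value of the bit.

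If the bisection succeeded, then $h_J(x)=0$. The expected number of points is then at most $\frac32\lambda\Omega_J\le5L$, and their number is $\mathcal O(L)$ except with probability $M^{-8}$. They are generated by thinning a process with the step intensity $\frac32\lambda\omega$. The exceptional events of all pieces together are negligible.

Outside these events, (3.5), (3.6) and (3.8) give $|(\Psi^Y)''-\Psi''|\le C\theta\gamma_J$ on $J$, and hence (3.4). Moreover, (3.9) is explicit, and all terms in the bracket have zero derivative at the endpoints of $J$.

Finally, we subdivide $J$ at all breakpoints of the terms in (3.9) and at the points with distance $2^i\sqrt\lambda$ from $J^*$, $i\ge0$. This gives $\mathcal O(L)$ cells $\Gamma$. On such a cell, (3.8) yields $|(\log f_a)'''|\le Cf_a^{-3/2}\le C/(\lambda|\Gamma|)$. A bit from step $i$ contributes at most $C/(|J_i|^2|\Gamma|)$. Thus $|(\Psi^Y)'''|\le C\theta\gamma_J/|\Gamma|$, which implies (3.1). The operation count follows from the construction. □

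Applied independently at all nodes, this observation satisfies (2.2) with $t=\frac12$. A problem with such sums as nodal functions is thereby reduced to $\mathcal O(L)$ problems with the same matrix and explicit nodal functions.

## 4. Elimination of Leaves

Consider a node with nodal function $\Psi$ on $I$ that is attached to the rest of the graph by a single edge of moderate weight $c$. Integrating out its value adds

$$\Psi^c(x)=-\log\int_Ie^{-\Psi(z)-c(x-z)^2/2}\,dz \tag{4.1}$$

to the nodal function of its neighbor. Let $\sigma^2$ and $\tau$ be the variance and the third central moment of the normalized integrand. Then $U=(\Psi^c)''$ satisfies

$$U=c-c^2\sigma^2,\qquad U'=-c^3\tau. \tag{4.2}$$

If $\Psi(z)-\gamma z^2/2$ is convex, then $\sigma^2\le1/(c+\gamma)$ by [3]. Thus

$$\frac{c\gamma}{c+\gamma}\le U\le c,\qquad\text{and}\qquad|(\Psi^c)'|\le2c\ \text{ on }[-1,1]. \tag{4.3}$$

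We first show that elimination preserves the valley property without any loss. Couplings of diffusions were used to propagate convexity bounds in [8].

**Lemma 4.1.** *If $\Psi$ is $s$-regular and satisfies (3.2), then $\Psi^c$ satisfies (3.2) on $\mathbb R$ with the same parameters.*

*Proof.* Extend $\Psi''$ to $\mathbb R$ by a constant $N\ge\sup\Psi''$ and mollify. Both operations preserve (3.2). The variance in (4.2) converges as the mollification is removed and $N\to\infty$. We may therefore assume that $\Psi$ is smooth on $\mathbb R$, with $0<\Psi''\le N$ and $\Psi''=N$ outside a compact set.

Let $e^{-\Psi_t}$ be the convolution of $e^{-\Psi}$ with the normal density of variance $t$. Then $U_t=\Psi_t''$ satisfies $U_{1/c}=U$, $0\le U_t\le N$ and

$$\partial_tU_t=\tfrac12U_t''-\Psi_t'U_t'-U_t^2.$$

For fixed $t$, let $X^x$ solve $dX_\eta=-\Psi'_{t-\eta}(X_\eta)\,d\eta+d\mathcal W_\eta$ with $X_0=x$. We use the same Brownian motion $\mathcal W$ for all $x$. The drift is Lipschitz and nonincreasing, so $x\mapsto X^x_\eta$ preserves order and does not increase distances. With $\beta=4\Lambda N$ and $F(u)=\beta u-u^2$, Itô's formula gives

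$$U_t(x)=e^{-\beta t}\,\mathbb E\,U_0(X^x_t)+\int_0^te^{-\beta\eta}\,\mathbb E\,F\big(U_{t-\eta}(X^x_\eta)\big)\,d\eta. \tag{4.4}$$

On $[0,2\Lambda N]$ the function $F$ is increasing, concave and $\beta$-Lipschitz, and $F(0)=0$. For $u,u_1,u_2\in[0,N]$ and $\epsilon\ge0$, the inequality $u\le\Lambda(u_1+u_2)+\epsilon$ therefore implies

$$F(u)\le\Lambda\big(F(u_1)+F(u_2)\big)+\beta\epsilon.$$

Let $\epsilon(t)\in[0,N]$ be the supremum of the violation of (3.2) by $U_t$. Applying (4.4) at the three points and using $\epsilon(0)=0$, we obtain $\epsilon(t)\le\beta\int_0^t\epsilon$. Gronwall's lemma gives $\epsilon=0$. □

The next estimate requires no smoothness of $\Psi$.

**Lemma 4.2.** *Let $\Psi(z)-\gamma z^2/2$ be convex for a moderate $\gamma$. Then*

$$|U'|\le CL^2c\,\sigma\,U\le CL^2\sqrt c\;U. \tag{4.5}$$

*Proof.* Log-concave densities satisfy $|\tau|\le C\sigma^3$ (cf. [17]). If $c\sigma^2\le\frac12$, then $U\ge c/2$ and (4.5) follows.

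Now let $c\sigma^2>\frac12$. By Caffarelli's contraction theorem [4], we can write $\sqrt c\,(z-\mathbb Ez)=T(\xi)$, where $\xi$ is standard normal and $T$ is nondecreasing and 1-Lipschitz. Then $S(\xi)=\xi-T(\xi)$ is also centered, nondecreasing and 1-Lipschitz. In particular $|S|,|T|\le|\xi|+1$ and $\mathbb E\,ST\ge0$. The Gaussian $L^1$ Poincaré inequality yields

$$U/c=\mathbb E\,S\,(\xi+T)\ge\mathbb E\,S\xi=\mathbb E\,S'\ge C^{-1}\mathbb E|S|.$$

Splitting at $|\xi|=L$, we get

$$c^{3/2}|\tau|=|\mathbb E(T^3-\xi^3)|\le C\,\mathbb E\,|S|(1+\xi^2)\le CL^2U/c+Ce^{-L^2/4}.$$

The last term is absorbed, because $U/c$ is moderate by (4.3). As $\frac12<c\sigma^2\le1$, this proves (4.5). □

**Lemma 4.3.** *If $\Psi$ is $s$-regular with moderate second derivative, then $\Psi^c$ is $CsL^5$-regular on $[-1,1]$. The cells are computed from the values of $\Psi'$ at the cell endpoints of $\Psi$.*

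*Proof.* Put $W(z)=\Psi(z)+cz^2/2$ and $y=cx$. Let $\delta$ be the distance from $y$ to the values of $W'$ at the cell endpoints. We claim that

$$\delta\,|U'(x)|\le CL^4c\,U(x). \tag{4.6}$$

Let $\delta>0$. By Lemma 4.2, the claim holds whenever $\sigma\delta\le CL^2$. If $y\notin W'(I)$, then $W'-y$ has one sign and modulus at least $\delta$. This gives $\sigma\le C/\delta$.

Otherwise, let $W'(z_0)=y$ with $z_0$ in the cell $\Gamma$. We put $\gamma=\min_\Gamma\Psi''$ and $H=c+\gamma$, so that $H\le W''\le3H$ on $\Gamma$. We have $|W'(z)-y|\ge\delta$ for $|z-z_0|\ge\delta/H$. Comparison with exponential tails gives $\sigma\le C(\delta/H+1/\delta)$, which settles the case $\delta^2\le L^2H$.

In the remaining case, the distance from $z_0$ to the ends of $\Gamma$ is at least $\delta/(3H)\ge L/(3\sqrt H)$. Let $\tilde W$ be the $C^2$ extension of $W|_\Gamma$ to $\mathbb R$ which is quadratic on either side of $\Gamma$. Outside $\Gamma$, convexity shows that both $W$ and $\tilde W$ exceed their tangent at $z_0$ by at least $L\sqrt H|z-z_0|/6$. Replacing $W$ by $\tilde W$ therefore changes $H\sigma^2$ and $H^{3/2}\tau$ by $\mathcal O(e^{-L^2/20})$.

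For the new density, with mean $\bar z$ and $\zeta=z-\bar z$, we have $\tilde\sigma^2\le1/H$ and $\mathbb E\zeta^4\le C/H^2$. Integration by parts gives $\mathbb E[\tilde W'(z)(\zeta^2-\tilde\sigma^2)]=0$. We expand $\tilde W'$ at $\bar z$ and use $|\tilde W'''|\le3\gamma/|\Gamma|$ to obtain

$$H|\tilde\tau|\le C\gamma/(|\Gamma|H^2).$$

As $c$ and $\gamma$ are moderate and $|\Gamma|\le2$, the exponentially small errors are absorbed. We arrive at

$$U\ge\frac{c\gamma}{2H},\qquad|\tau|\le\frac{C\gamma}{|\Gamma|H^3}.$$

Together with $\delta\le3H|\Gamma|$ and $c\le H$, this proves (4.6).

Hence $|U'|/U\le CL^4/\operatorname{dist}(x,Z)$ for a known set $Z$ of at most $s+1$ points. In addition, $|U'|/U\le M^C$ by (4.5). A partition which is geometrically graded towards $Z$ completes the proof. □

Let $\Psi$ be explicit and $s$-regular with $|\Psi'|\le M^C$. Then the moments of the integrand in (4.1) over any subinterval have closed forms in terms of the error function. They are evaluated with $sL^C$ operations. This provides the first three derivatives of $\Psi^c$.

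It also allows us to draw the value of the leaf, given its neighbor. We perform $\mathcal O(L)$ random bisection steps with the exact probabilities and then choose a uniform point in the last interval. The error is negligible, because the logarithm of the density is $M^C$-Lipschitz.

## 5. Coarsening by Shallow Forests

We now replace a Laplacian by a forest attached to a small core, following [5, 18]. Each round of elimination costs us a factor $L^C$, so we also need the forest to be shallow. We fix

$$\Delta=\lceil e^{L^{1/2}}\rceil,\qquad k=e^{L^{3/4}}.$$

A Laplacian is *admissible* if its total weight is moderate and every node has an edge of moderate weight to the ground.

We use two known results on weighted graphs with $m\le M^C$ edges. Each algorithm takes $mL^C$ operations and fails with at most negligible probability.

- A connected graph has a computable spanning tree $T$ with $\sum_ew_e\,d_T(e)\le mL^C$ [9]. Here $d_T(e)$ is the distance in $T$ between the ends of $e$, with respect to the edge lengths $1/w$.
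- For a graph with form $A'$, one can compute a graph with at most $L^C$ edges per vertex on average whose form $A''$ satisfies $A'\le A''\le3A'$ [20].

**Proposition 5.1.** *Let $A$ be an admissible Laplacian with $m$ edges. With $mL^C$ operations and negligible failure probability, one can compute $D=\mathcal O(L^{1/2})$ and a Laplacian $Q$ with*

$$2A\le Q\le CD^2k\,A \tag{5.1}$$

*of the following structure. Removing leaves in $D$ rounds reduces the graph of $Q$ to a core with at most $m\Delta L^C/k$ edges. The removed edges and the ground edges of all core nodes weigh at least as much as the lightest ground edge of $A$. The total weight grows by a factor of at most $CD^2$.*

*Proof.* Root the tree $T$ at $\circ$, and let $d(p)$ be the depth of $p$. The ground edge of $p$ shows that $d(p)\le M^C$. Put $\rho_i=\Delta^i/\max_ew_e$, and let $D$ be the first index with $\rho_D>\max_pd(p)$.

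Choose $\eta$ uniformly in $[0,\rho_D)$. For $0<i<D$, let $t_i(p)$ be the highest ancestor of $p$ with the same value of $\lfloor(d(\cdot)+\eta)/\rho_i\rfloor$. Here a node counts as its own ancestor. We set $t_0(p)=p$ and $t_D(p)=\circ$. Then

$$t_i\circ t_{i'}=t_{\max\{i,i'\}},\qquad d(p)-d(t_i(p))\le\rho_i.$$

For $e=\{p,q\}$, let $i(e)$ be the first index with $t_i(p)=t_i(q)$. The event $i(e)>i$ has probability at most $d_T(e)/\rho_i$. Hence the *load* $w_e\rho_{i(e)}$ of $e$ has expectation at most $D\Delta w_ed_T(e)$. Taking the best of $\mathcal O(L)$ values of $\eta$, we get total load at most $m\Delta L^C$.

Assign the load of each edge to both of its ends. Proceeding from the leaves of $T$ upwards, mark a node and cut off its remaining subtree whenever the load of this subtree exceeds $k$. Let $\mathcal P$ consist of $\circ$ and of all $t_i(p)$ with marked $p$ and $0\le i\le D$. This set is invariant under all $t_i$ and has at most $m\Delta L^C/k$ elements besides $\circ$. Every component of $T\setminus\mathcal P$ carries load at most $k$.

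Let $\hat p$ be the nearest ancestor of $p$ in $\mathcal P$, and let $p_i$ be the deeper of $t_i(p)$ and $\hat p$. Consider $e=\{p,q\}$ and $i=i(e)$. If $t_i(p)\in\mathcal P$, then $p_i=\hat p$ and $q_i=\hat q$. Otherwise, invariance shows that no node between $t_i(p)$ and $p$ or $q$ lies in $\mathcal P$, so that $p_i=q_i$. Hence

$$A'(v)=\sum_ew_e\big(v(p_{i(e)})-v(q_{i(e)})\big)^2$$

is a Laplacian on $\mathcal P$. Next we define

$$F(v)=\sum_ew_e\sum_{p\in e}\sum_{i=1}^{i(e)}\big(v(p_{i-1})-v(p_i)\big)^2.$$

For $p\notin\mathcal P$, call the first $i$ with $t_i(p)\ne p$ its rank, and call $p_i$ its parent. Every nontrivial term of $F$ joins a node to its parent. The parent lies in $\mathcal P$ or has larger rank. Thus the nodes of rank $i$ can be removed as leaves in round $i$.

The Cauchy–Schwarz inequality gives

$$A\le(2D+1)(F+A'),\qquad A'\le(2D+1)(F+A).$$

The innermost sum of $F$ runs over edge-disjoint tree paths of length at most $\rho_{i(e)}$. It is therefore bounded by $\rho_{i(e)}$ times the energy of $v$ on the component of $p$ in $T\setminus\mathcal P$, including the edge up to $\hat p$. These edge sets are disjoint for different components, so $F\le kA$.

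We sparsify the part of $A'$ that does not meet $\circ$, call the result $A''$, and put $Q=(4D+2)(F+A'')$. This gives (5.1) and the size of the core. The ground edge of $p$ contributes its weight to the edge from $p$ to its parent if $p\notin\mathcal P$, and is retained otherwise. The bound on the total weight follows by counting terms and comparing the traces of $A'$ and $A''$. □

## 6. Multilevel Sampling on Arbitrary Graphs

We combine the three reductions into a recursive procedure. Its input is an admissible Laplacian with explicit nodal functions. If there are no nodes, it returns at once. Otherwise it computes $Q$ by Proposition 5.1 and runs the iteration of Proposition 2.2.

Each step of this iteration needs a sample from a problem with matrix $Q$. It is supplied by the first of the following nested rounds $i=1,\dots,D$.

1. Eliminate the leaves of round $i$ by (4.1).
2. On the remaining nodes, run $\mathcal O(L)$ steps of (2.1) with random linearization. The explicit problem arising in each step is passed to round $i+1$. If $i=D$, it is a problem on the core and is passed to a recursive call.
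3. Draw the values of the eliminated leaves, given their neighbors.

All iterations start from the uniform distribution. The run is stopped with an arbitrary output in $\mathcal K$ if it exceeds the work bound below. This can happen only on the exceptional events.

**Proposition 6.1.** *Let $A$ be an admissible Laplacian with $m=\mathcal O(M)$ edges, and let $\mathcal K\subset[-1,1]^n$. Assume that the nodal functions are $L^C$-regular, with $|\Phi_p'|\le M^C$ and moderate $\Phi_p''$, and that they satisfy (3.2) with $\Lambda,r^{-1}\le L^C$. Then $\pi$ can be sampled with error $\mathcal O(M^{-4})$ in total variation. The number of operations and evaluations of $\Phi_p',\Phi_p'',\Phi_p'''$ is bounded by (1.8).*

*Proof.* One application of random linearization, with $b=1$, reduces the problem to $\mathcal O(L)$ explicit problems. We apply the recursive procedure to each of them.

At depth $j$ of the recursion there are at most

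$$m_j=m(\Delta L^C/k)^j$$

edges. The depth is therefore $\mathcal O(L^{1/4})$, and any branch contains at most $R=\mathcal O(L^{3/4})$ nested rounds.

We check by induction that the hypotheses of the preceding results hold along a branch with fixed exponents.

- The lower bound for the ground weights is preserved. The total weight grows by at most $(CD^2)^j\le M$.
- By (3.4), the lower bound for the second derivative at a surviving node decreases at most by the factor $(1-1/L)^R\ge\frac12$. By (4.3), the functions (4.1) then have moderate second derivatives.
- Elimination and change of the matrix increase the upper bound for first and second derivatives by at most $M^C$, with $C$ determined by the weights. Linearization at most doubles this bound, and $2^R\le M$. In particular $\operatorname{osc}E\le M^C$ throughout.
- By Lemma 4.1 and (3.4), the parameter $r$ is unchanged and $\Lambda$ grows at most by the factor $\big(\frac{L+1}{L-1}\big)^R\le2$.
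- By Lemma 4.3 and Proposition 3.1, each round multiplies the number of cells by at most $L^C$. Hence $s\le L^{CR}\le M$.

Note also that the functions (4.1) are smooth, as required in Proposition 3.1.

One call of the procedure generates at most $N=kL^{CD}$ rounds and recursive calls. Apart from these calls, it needs at most $Nm_j(sL)^C$ operations. The total work at depth $j$ is thus bounded by

$$N^{j+1}m_j(sL)^C\le m\,(\Delta L^{CD})^j\,kL^{CD}\,L^{CR}\le m\exp(CL^{3/4}\log L).$$

Here the factor $k^j$ from the iteration counts cancels against the reduction in size. Summation over $j$ gives (1.8).

Replacing an exact inner sample by an inexact one changes the law of the output by at most the inner error. Hence all errors in total variation add up. They come from stopping the iterations, from inexact values of $y$, from drawing the leaves, and from the exceptional events. Each is negligible, uniformly in the current state. Their number is bounded by the work, which is at most $M^2$. □

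This leads to our first main result.

**Theorem 6.2.** *Assume (1.3)–(1.6). Then one can compute a random $v\in\mathcal K$ whose law differs from $\pi$ by at most $1/M$ in total variation, using at most*

$$m\,\exp\big(C(\log M)^{3/4}\log\log M\big)$$

*operations and evaluations of $\Phi_p',\Phi_p'',\Phi_p'''$. The constant $C$ is absolute.*

*Proof.* We divide the unknowns by $M$, so that $\mathcal K\subset[-1,1]^n$ and $|\Phi_p'|\le M^2$. Conditions (1.5) and (1.6) are not affected.

On each component of the $M^{-10}$-neighborhood of $Z_p$ in $I_p$, we replace $\Phi_p'$ by its linear interpolant. This changes $E$ by at most $4KM^{-7}$. The second derivative is replaced by its mean on each component, which preserves (1.6). Indeed, the inequality is trivial if $z$ shares a component with $z_1$ or $z_2$, and otherwise it follows by averaging. By (1.5) and the bound on $\Phi_p'$, we now have $\Phi_p''\le M^C$.

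Next we add $M^{-8}z^2$ to each $\Phi_p$, and $M^{-8}$ times the identity to $A$ and $B$. These changes are negligible, and $B$ becomes admissible. By (1.5), a partition graded towards $Z_p$ makes $\Phi_p$ a $CK^2L$-regular function. It satisfies (3.2) with $\Lambda=K$ and $r=2$.

Proposition 2.2 with $Q=2B$ now leaves $\mathcal O(KL)$ problems, and Proposition 6.1 applies to each of them. □

In particular, normal distributions with Laplacian precision matrix, truncated to a box, can be sampled in almost linear time for polynomially bounded data. The condition number and the temperature enter only through $M$.

## 7. Arbitrary Convex Nonlinearities

We now drop (1.5) and (1.6) and assume (1.7). This admits any number of kinks, such as the one caused by the jump of the absorption term in the model problem of [15]. The first step is to confine the measure to a small box.

**Lemma 7.1.** *Let $A$ be an invertible Laplacian, let $u$ minimize $E$ on $\mathcal K$, and let $V$ be drawn from the Gibbs measure $\pi_\beta$ of $\beta E$, where $\beta>0$. Put $G=\max_p(A^{-1})_{pp}$ and $R_\beta=L\sqrt{G/\beta}$. Then $\|V-u\|_\infty\le2R_\beta$ outside a negligible event.*

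*Proof.* By optimality of $u$, we have $E(u+w)=\frac12A(w)+\sum_p\psi_p(w(p))+\text{const}$, where each $\psi_p$ is convex and minimal at $0$. Let $f_1$ be the density of $V-u$. Let $f_2$ be the normal density with mean $R_\beta\mathbf 1$ and covariance $(\beta A)^{-1}$, conditioned on $w\ge0$.

A Laplacian satisfies $A(w\wedge w')+A(w\vee w')\le A(w)+A(w')$ and $A\mathbf 1\ge0$. For $w'\ge0$, passing from $w$ to $w\wedge w'$ does not increase any $\psi_p$. Consequently

$$f_1(w)f_2(w')\le f_1(w\wedge w')f_2(w\vee w').$$

By Holley's criterion for densities [13], this inequality implies that $f_2$ stochastically dominates $f_1$. The unconditioned normal vector lies in $[0,2R_\beta]^n$, except with probability at most $2ne^{-L^2/2}$. This proves the upper bound for $V-u$, and the lower bound follows by symmetry. □

As a counterpart of the exact scalar solves in nonlinear relaxation, we assume access to the scalar integrals

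$$\int_Jz^i\exp\big(-\beta\Phi_p(z)+yz-cz^2/2\big)\,dz,\qquad i=0,\dots,3, \tag{7.1}$$

for intervals $J\subset I_p$ and parameters $\beta\in(0,1]$, $y\in\mathbb R$, $c>0$. For piecewise quadratic $\Phi_p$ they have closed forms.

**Theorem 7.2.** *Assume (1.3), (1.4) and (1.7), and let all $\Phi_p$ be convex. Then $\pi$ can be sampled with error at most $1/M$ in total variation. The number of operations and evaluations of (7.1) is bounded by (1.8) with an absolute constant $C$.*

*Proof.* We scale the unknowns, add the terms of size $M^{-8}$ and apply Proposition 2.2 as in the proof of Theorem 6.2. It then suffices to treat $\mathcal K\subset[-1,1]^n$ and an admissible Laplacian $A$ with $G\max_pA_{pp}\le K+1$. The nodal functions are $M^C$-Lipschitz and strongly convex with a moderate constant. Lemma 7.1 remains valid if $G$ is increased, so we use the known value $G=(K+1)/\max_pA_{pp}$.

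We sample successively from $\pi_\beta$ for $\beta=4^{-i_0},\dots,4^{-1},1$. Here $i_0=\mathcal O(L)$ is the least nonnegative integer for which the first radius satisfies $R_\beta\ge1$. At each stage we have a point $v'\in\mathcal K$ with $\|v'-u\|_\infty\le4R_\beta$. At the first stage any point will do. At later stages we take the previous sample, which has this property outside a negligible event by Lemma 7.1.

By the same lemma, restricting $\pi_\beta$ to $\|v-v'\|_\infty\le6R_\beta$ causes a negligible error. In the variable $w=(v-v')/(12R_\beta)\in[-\frac12,\frac12]^n$, the matrix becomes $A_1=144L^2GA$. It is admissible, and its eigenvalues are at most $288L^2(K+1)\le c:=L^5$.

We introduce a second vector $z\in[-1,1]^n$ without nodal terms, and the forms

$$\tilde A(w,z)=A_1(w)+c|w-z|^2,\qquad\tilde Q(w,z)=6\big(A_1(z)+c|w-z|^2\big).$$

Without its constraint, $z-w$ would be an independent normal vector with covariance $c^{-1}I$ in the problem with matrix $\tilde A$. Hence the law of $w$ changes only by a negligible amount. The triangle inequality gives $2\tilde A\le\tilde Q\le18\tilde A$. Proposition 2.2 therefore leaves $\mathcal O(L)$ problems with matrix $\tilde Q$.

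In these problems every $w(p)$ is a leaf attached to $z(p)$, and we eliminate it by (4.1). By Lemma 4.2, the resulting second derivative satisfies $|U'|\le L^5U$. The new nodal function is thus $\lceil2L^5\rceil$-regular on $[-1,1]$ and satisfies (3.2) with $\Lambda=2$ and $r=L^{-5}$. Its derivatives are bounded by (4.3) and are evaluated by means of (7.1).

Proposition 6.1 now provides a sample of $z$. We then draw $w$ by random bisection, again using (7.1). Altogether there are at most $L^C$ calls of Proposition 6.1, which proves the bounds for the work and the error. □

At temperature $T$, Lemma 7.1 also shows that, for a Laplacian $A$, the sample lies within $2L\sqrt{TG}$ of the solution of the variational inequality in the maximum norm, up to the sampling error and a negligible event.

The results are asymptotic bounds in exact arithmetic. We have not optimized the factor $\exp(CL^{3/4}\log L)$, and we report no numerical experiments. For general convex $\Phi_p$ on graphs that violate (1.7), a sum of nodal functions can have many peaks of curvature separated by flat parts. Step 1 of Proposition 3.1 then fails, and this case is not covered by our theorems.
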